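\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Uball}{\mathbb B}
\newcommand{\POP}{{\sf P}_p}
\newcommand{\val}{{\sf val}}
\newcommand{\FReg}{{\sf R}}
\newcommand{\Argmin}{{\sf Argmin}}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\conv}{{\rm co}\,}
\newcommand{\exc}[2]{{\rm exc}(#1;#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sharp limits to exact penalization]
{Sharp Limits to Exact Penalization in Problems with Separable Set-Valued Inclusion Constraints}
\author{Claude}
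\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
This paper deals with parametric problems having finitely many variables, an affine objective and a constraint of Soyster type, $A_0+\sum p_iA_i+\sum x_jA_{s+j}\subseteq C$. The $A_i$ are arbitrary compact convex sets and $C$ is a finite product of closed convex cones, each lying in a space of dimension at most $m$. Such a problem is a model of a function $f$ if its optimal value is attained and equals $f$ on $[0,1]^s$, $s\ge2$. Every convex Lipschitz function is shown to have a model with $m=3$, whereas all of them have models satisfying Uderzo's qualification condition if and only if $m\ge s+2$. There is a strongly convex $C^2$ function such that, in each of its models with $3\le m\le s+1$, exact penalization and the exact subgradient formula fail at almost every parameter. Moreover, up to logarithmic factors, the error made with penalty parameter $\lambda$ cannot decay faster than $\lambda^{-(m-2)/(s-m+2)}$. Every strongly convex Lipschitz function has a model attaining this exponent. For the largest eigenvalue of a symmetric $k\times k$ matrix, $k\ge3$, the threshold is $m=k+1$, again with failure almost everywhere below it.

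\noindent{\bf Keywords.} Set-valued inclusions; separable fans; optimal value function; exact penalty; metric $C$-increase; lower bounds.

\noindent{\bf 2020 Mathematics Subject Classification.} 90C31, 90C25, 90C34, 52A27.\par}

\section{Introduction}

The purpose of the present paper is to determine how far the marginal analysis of problems with set-valued inclusion constraints can be carried beyond its qualification condition. In \cite{Uder24}, Uderzo studied the family
\[
 (\POP)\qquad \min_{x}\ \varphi(p,x)\quad\text{sub}\quad F(p,x)\subseteq C,
\]
with feasible region $\FReg(p)$, optimal value $\val(p)$ and solution set $\Argmin(p)$. He singled out a class of qualified convex problems, called \emph{q.c.s.v.i.}, whose decisive hypothesis is that $F(p,\cdot)$ be uniformly metrically $C$-increasing. For this class $\val$, if finite, is convex and locally Lipschitz, and the problems are calm. Under a subtransversality assumption, at $\bar x\in\Argmin(\bar p)$ one has
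\begin{equation}\label{eq:formula}
\begin{split}
 \partial\val(\bar p)=\{p^*+q^*\ |\ &(p^*,x^*)\in\partial\varphi(\bar p,\bar x),\\
 &(q^*,-x^*)\in{\rm cone}\,\partial\exc{F(\cdot)}{C}(\bar p,\bar x)\}.
\end{split}
\end{equation}
The same paper gives conditions under which the constraint can be replaced by a penalty. This leads to the functions
\[
 \val_\lambda(p)=\inf_x\,[\varphi(p,x)+\lambda\,\exc{F(p,x)}{C}]\le\val(p),\qquad\lambda\ge0.
\]
The penalty will be called \emph{exact} at $p$ if $\val_\lambda(p)=\val(p)$ for some $\lambda$.

It is easy to spoil \eqref{eq:formula}, or exactness, by describing a good problem with bad constraints. A more substantial question is whether they can always be restored by a better description, possibly with more variables and constraints. This question is addressed here for the oldest kind of set-valued inclusion, introduced by Soyster \cite{Soys73} and appearing as \emph{separable fans} in \cite[Example 2.7]{Uder24}. Let $p\in\R^s$ and $x\in\R^n$, let $\varphi$ be affine, and let
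\begin{equation}\label{eq:sep}
 F(p,x)=A_0+\sum_{i=1}^s p_iA_i+\sum_{j=1}^n x_jA_{s+j},
\end{equation}
where the $A_i$ are nonempty compact convex subsets of a Euclidean space $\Y$. The problem is said to be of \emph{order} $m$ if
\[
 C=C_1\times\dots\times C_r,\qquad C_b\subseteq\R^{m_b}\text{ closed convex cones},\quad m_b\le m.
\]
It is a \emph{model} of a function $f$ on $Q=[0,1]^s$ if $\Argmin(p)\ne\varnothing$ and $\val(p)=f(p)$ for every $p\in Q$. No bound is placed on $n$ or $r$, and the sets need not be smooth or semialgebraic.

The answer is as follows. Every convex Lipschitz function on $Q$ has a model of order $3$, which is calm at interior parameters, and a q.c.s.v.i.\ model of order $s+2$. On the other hand, there is a strongly convex $C^2$ function such that, in \emph{every} model of order $m$ with $3\le m\le s+1$, formula \eqref{eq:formula} and exactness fail at \emph{almost every} parameter. What survives can be measured. For this function the best achievable behaviour, at almost every $p$, is
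\[
 \val(p)-\val_\lambda(p)=\lambda^{-\frac{m-2}{s-m+2}+o(1)}\qquad(\lambda\to\infty).
\]
The function is obtained by a random construction, but failure almost everywhere also occurs for a familiar one. The largest eigenvalue of a symmetric $k\times k$ matrix, $k\ge3$, has a q.c.s.v.i.\ model of order $k+1$, while in all its models of order $k$ the penalty is exact almost nowhere.

The relation between calmness and exactness for a given description of a problem is classical (see \cite{Burk91,Dolg16}). Obstructions valid for all descriptions have been studied in the theory of conic lifts \cite{Yann91,GoPaTh13}, which corresponds to singletons $A_i$. The closest results are those of Fawzi \cite{Fawz19}, Averkov \cite{Aver19} and Saunderson \cite{Saun20}, who exclude lifts of semidefinite cones over products of cones with short chains of faces. No obstruction of that kind exists for \eqref{eq:sep}, since order $3$ already gives every function: what is obstructed here is the existence of multipliers. The representation of convex sets by inequality systems with one real index, without auxiliary variables, is studied in \cite{JauPue04}.

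Several ideas in the proofs are borrowed. Damping countably many inequalities so that they fit into one continuous family is folklore in semi-infinite programming. The counting argument follows the entropy approach to Hilbert's thirteenth problem \cite{Vitu54,KolTik59}; see \cite{Roth13} for counting in extended formulations. Lemma \ref{lem:factor} adapts the slack factorization of \cite{Yann91,GoPaTh13}. Lemma \ref{lem:cover} is a version of the packing bound for Macbeath regions \cite{ArFoMo17}. Lemma \ref{lem:radon} expresses the $L^2$ smoothing of the Radon transform, used as in the high--low method of incidence geometry \cite{GuSoWa19,CoPoZa23}.

The paper is organized in three further sections. Section \ref{Sect:2} gathers the tools. Section \ref{Sect:3} establishes the threshold $s+2$ and the optimal exponent. Section \ref{Sect:4} is devoted to the largest eigenvalue.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\Uball$ the closed unit ball, $|E|$ the Lebesgue measure of $E$ and $\#E$ its cardinality. The excess is $\exc{W}{C}=\sup_{w\in W}{\rm dist}(w;C)$, and $C^*=\{y\ |\ \ip{y}{w}\ge0\ \forall w\in C\}$. The letters $K$ and $c$ denote positive constants, which may change from line to line. They may depend on the dimensions and on the fixed data, but not on $j,\lambda,\eta,\varepsilon,\delta$. It is always assumed that $s\ge2$ and $\{0\}\ne C\ne\Y$.

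\section{Preliminaries}\label{Sect:2}

\subsection{Elements of convex analysis}

Let $f$ be convex and Lipschitz on $Q$, and put $f^*(q)=\max_{p\in Q}[\ip pq-f(p)]$. Then $f^*$ is convex and Lipschitz on $\R^s$, and there is $L\ge1$ such that
\begin{equation}\label{eq:conj}
 f(p)=\max_{q\in\R^s}[\ip pq-f^*(q)]=\max_{q\in[-L,L]^s}[\ip pq-f^*(q)],\qquad p\in Q.
\end{equation}
If $f$ is strongly convex, then $f^*$ has a Lipschitz gradient.

\begin{proposition}[\cite{Dudl74,BroIva75}]\label{pro:dudley}
Let $D$ be a compact convex set of dimension at most $d+1$. For every $\eta\in(0,1)$ there are at most $K\eta^{-d/2}$ points of $D$ whose convex hull is within Hausdorff distance $\eta$ of $D$.
\end{proposition}

\begin{proposition}[{\cite[Chapter 2]{NesNem94}}]\label{pro:barrier}
Let $D$ be a compact convex set with nonempty interior. There are a number $\nu$ and a $C^3$ function $\Phi$ on $\inte D$, with positive definite Hessian, such that the norms $\|t\|_y=\ip{\nabla^2\Phi(y)t}{t}^{1/2}$ have the following properties for $y\in\inte D$:
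\begin{itemize}
\item[(i)] if $\|t\|_y<1$, then $y+t\in\inte D$ and
\[
 (1-\|t\|_y)\|\cdot\|_y\le\|\cdot\|_{y+t}\le(1-\|t\|_y)^{-1}\|\cdot\|_y;
\]
\item[(ii)] $\ip{\nabla\Phi(y)}{y'-y}\le\nu$ for all $y'\in D$.
\end{itemize}
\end{proposition}

Recall also that a closed subset of a product of two Euclidean spaces has a $\sigma$-compact projection on the first factor, over which it admits a Borel selection \cite[Chapter 14]{RocWet98}.

\subsection{Separable inclusions}

For a compact set $A$ put $h_A(y)=\min_{w\in A}\ip yw$. Write $z=(p,x)$ and $\zeta(z)=(1,z^+,z^-)$, with positive and negative parts taken coordinatewise. By \eqref{eq:sep},
\begin{equation}\label{eq:h}
 h(z,y):=h_{F(z)}(y)=\ip{\zeta(z)}{a(y)},\qquad
 a=\big(h_{A_0},(h_{A_i})_{i\ge1},(h_{-A_i})_{i\ge1}\big).
\end{equation}
The function $h$ is concave in each of its two arguments, and $h(z,\cdot)$ is Lipschitz with constant $K(1+\|z\|)$. Every affine function of $z$ is a linear form in $\zeta(z)$. The dual expression of the distance from a cone gives
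\begin{equation}\label{eq:exc}
 \exc{F(z)}{C}=\max_{y\in C^*\cap\Uball}(-h(z,y)),
\end{equation}
so the excess is convex in $z$.

Regard each $C_b^*\subseteq\R^{m_b}$ as a subset of $\Y$. Let $\mathcal D$ be the finite family of the nonempty sets
\[
 C_b^*\cap O\cap\{y\ |\ \|y\|_1=1\},\qquad O\text{ a closed orthant},
\]
and let $\Gamma$ be their union. In a problem of order $m$, the members of $\mathcal D$ are compact convex sets of dimension at most $m-1$. Every $y\in C^*$ is a nonnegative combination of points of $\Gamma$ with total weight $\|y\|_1$. Since $h(z,\cdot)$ is superlinear, \eqref{eq:exc} yields, with $K_0=\sqrt{\dim\Y}$,
\begin{equation}\label{eq:res}
 \exc{F(z)}{C}\le K_0\max_{y\in\Gamma\cup\{0\}}(-h(z,y)).
\end{equation}
The right-hand side vanishes when $z$ is feasible.

\subsection{Qualification and exactness}

The mapping \eqref{eq:sep} is compact-valued, Lipschitz and $C$-concave. Therefore hypotheses (i)--(v) of \cite[Theorem 3.2]{Uder24} always hold here, and being q.c.s.v.i.\ reduces to the remaining hypothesis, $\alpha_F>1$. It means that for some $\alpha>1$, for every infeasible $(p,x)$ and all sufficiently small $t>0$, there is $x'$ with $\|x'-x\|\le t$ and
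\[
 F(p,x')+\alpha t\Uball\subseteq F(p,x)+C+t\Uball.
\]
By \cite[Theorem 2.9]{Uder24} this implies the error bound
\begin{equation}\label{eq:eb}
 {\rm dist}(x;\FReg(p))\le K\,\exc{F(p,x)}{C},\qquad\forall(p,x).
\end{equation}

\begin{lemma}\label{lem:links}
Consider a model of a convex Lipschitz function $f$, and let $\bar p\in\inte Q$ and $\bar x\in\Argmin(\bar p)$.
\begin{itemize}
\item[(i)] If $n=1$ and $A_{s+1}=\{e\}$ with $e\in\inte C$, then the model is q.c.s.v.i.
\item[(ii)] The penalty is exact at $\bar p$ in each of these cases: the model is q.c.s.v.i.; $\bar x$ locally minimizes a penalized objective; the right-hand side of \eqref{eq:formula} is nonempty.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $e+\rho\Uball\subseteq C$, take $x'=x+t$ and $\alpha=1+\rho$.

(ii) In the first case combine \eqref{eq:eb} with the inequality
$\varphi(\bar p,x)\ge\val(\bar p)-\|\nabla\varphi\|\,{\rm dist}(x;\FReg(\bar p))$.
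In the second case the local minimum is global by convexity. In the third, $-\nabla_x\varphi$ is a subgradient of $\lambda\,\exc{F(\bar p,\cdot)}{C}$ at $\bar x$ for some $\lambda\ge0$, so $\bar x$ minimizes the penalized objective.
\end{proof}

\begin{remark}\label{rem:calm}
In the situation of Lemma \ref{lem:links}, $\val$ is convex and Lipschitz near $\bar p$. Hence $\partial\val(\bar p)\ne\varnothing$, and the problem is calm at $\bar x$ in the sense of \cite[Definition 4.1]{Uder24}. The subtransversality assumed in \cite[Theorem 3.6]{Uder24} also holds, because ${\rm epi}\,\varphi-({\rm gph}\,\FReg\times\R)$ is the whole space. Thus, wherever in $\inte Q$ the penalty is not exact, formula \eqref{eq:formula} is false at every solution, although among its assumptions only $\alpha_F>1$ is missing.
\end{remark}

\section{Representation and penalization results}\label{Sect:3}

Let us begin with the orders for which the qualification costs nothing.

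\begin{proposition}[Qualified models]\label{pro:qual}
Every convex Lipschitz function on $Q$ has a q.c.s.v.i.\ model of order $s+2$.
\end{proposition}

\begin{proof}
Take $n=1$, $\varphi(p,x)=x$, $F(p,x)=\{(1,p,x)\}$ and
\[
 C=\Big\{(t,p,x)\ \Big|\ x\ge\max_{q\in[-L,L]^s}[\ip pq-tf^*(q)]\Big\}.
\]
This is a model of $f$ by \eqref{eq:conj}. Since $(0,0,1)\in\inte C$, Lemma \ref{lem:links}(i) applies.
\end{proof}

For $3\le m\le s+1$ put
\[
 d=m-2,\qquad \gamma=\frac{d}{s-d}=\frac{m-2}{s-m+2}.
\]
The next construction cuts the $s$-dimensional family of affine minorants of $f$ into $d$-dimensional slices, and stores all of them on the boundary of one circular cone.

\begin{theorem}[Models of low order]\label{thm:upper}
Let $3\le m\le s+1$ and let $f$ be convex and Lipschitz on $Q$. Then $f$ has a model with one decision variable, in which $C$ is a circular cone in $\R^m$. If $f$ is strongly convex, the model can be chosen so that, for all large $\lambda$,
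\[
 \sup_{p\in Q}\,[f(p)-\val_\lambda(p)]\le K\lambda^{-\gamma}(\log\lambda)^{4\gamma}.
\]
\end{theorem}

\begin{proof}
Since a constant may be added to the objective, assume $f\ge0$, and take $\varphi(p,x)=x$.

\emph{Slices.} If $f$ is strongly convex, let $g_j=f^*$ for all $j\ge1$. Otherwise let $g_j$ be mollifications of $f^*$ by even nonnegative kernels, converging uniformly to $f^*$. In both cases $g_j\ge f^*$ and $\nabla g_j$ is Lipschitz. Let $Z_j$ be a $2^{-j}$-net in $[-L,L]^{s-d}$ with $\#Z_j\le K2^{j(s-d)}$, and set
\[
 f_j(p)=\max\{\ip pq-g_j(q)\ |\ q\in[-L,L]^d\times Z_j\}.
\]
By \eqref{eq:conj}, $f_j\le f$ and $f_j\to f$ on $Q$. In the strongly convex case the gradient of $q\mapsto\ip pq-f^*(q)$ vanishes at a maximizer, so
\begin{equation}\label{eq:fj}
 f-f_j\le K4^{-j}\quad\text{on }Q.
\end{equation}

\emph{Packing.} Choose disjoint cubes of sides $j^{-2}$, $j\ge1$, inside a closed ball $B\subset\R^d$. By subdividing the $j$-th one, assign to each $\sigma\in Z_j$ a cube $\theta_{j,\sigma}+r_j[-2L,2L]^d\subseteq B$. This can be done so that all these cubes have disjoint interiors and
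\[
 c\,j^{-2}2^{-j/\gamma}\le r_j\le j^{-2}.
\]
Fix a smooth $\chi\ge0$ which equals $1$ on $[-L,L]^d$ and is supported in $(-2L,2L)^d$. Define $b=(b_0,\dots,b_{s+1}):\R^d\to\R^{s+2}$ to be zero outside the assigned cubes, and on them by the following identity in $(p,x)$:
\begin{equation}\label{eq:b}
 \ip{b(\theta_{j,\sigma}+r_j\omega)}{(1,p,x)}
 =\frac{r_j^2}{\kappa_j}\,\chi(\omega)\big[x-\ip{p}{(\omega,\sigma)}+g_j(\omega,\sigma)\big].
\end{equation}
Here $\kappa_j\ge1$ bounds, for all $\sigma\in Z_j$, the absolute values and the Lipschitz constants of the gradients of the $s+2$ coefficients of $\chi(\omega)[\,\cdots]$, as functions of $\omega$. In the strongly convex case $\kappa_j$ is taken independent of $j$.

Each $b_i$ is a uniformly convergent sum of functions with disjoint compact supports and $1$-Lipschitz gradients. So $\nabla b_i$ exists and is $1$-Lipschitz.

\emph{The sets and the cone.} Put $y(\theta)=(1,\theta,\|\theta\|^2/2)\in\R^m$ and
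\[
 C=\{w\ |\ \ip{y(\theta)}{w}\ge0\ \ \forall\theta\in\R^d\}
  =\{(\alpha,\xi,\tau)\ |\ \alpha,\tau\ge0,\ 2\alpha\tau\ge\|\xi\|^2\}.
\]
This is a circular cone. For $\vartheta\in B$ define $w_i(\vartheta)\in\R^m$ by the identity in $\theta$
\[
 \ip{y(\theta)}{w_i(\vartheta)}=b_i(\vartheta)+\ip{\nabla b_i(\vartheta)}{\theta-\vartheta}+\tfrac12\|\theta-\vartheta\|^2 .
\]
The right-hand side is at least $b_i(\theta)$, with equality for $\theta=\vartheta$. Let $A_i=\conv w_i(B)$, which is compact and convex.

Let $p\in Q$. For $x=f(p)$ all coordinates of $z=(p,x)$ are nonnegative. Hence, for every $\theta\in\R^d$,
\[
 h(z,y(\theta))\ge\ip{b(\theta)}{(1,p,x)}\ge0,
\]
by \eqref{eq:b} and $g_j\ge f^*$. Thus $f(p)\in\FReg(p)$.

For arbitrary $x\in\R$ and $\theta\in B$, choosing the points $w_i(\theta)\in A_i$ shows that $h(z,y(\theta))\le\ip{b(\theta)}{(1,p,x)}$. Since $y(B)$ is a bounded subset of $C^*$, \eqref{eq:exc} and \eqref{eq:b} give
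\[
 \exc{F(p,x)}{C}\ge c\,r_j^2\kappa_j^{-1}\,(f_j(p)-x)^+,\qquad j\ge1.
\]
Every feasible $x$ therefore satisfies $x\ge f(p)$, so the problem is a model of $f$. Moreover $\val_\lambda\ge f_j$ on $Q$ as soon as $\lambda\ge\kappa_j/(cr_j^2)$. In the strongly convex case this holds for $\lambda\ge Kj^44^{j/\gamma}$. Taking the largest such $j$ in \eqref{eq:fj} gives the asserted estimate.
\end{proof}

The matching lower bound needs a function which defeats all models at once. For $j\ge1$ put
\[
 M_j=\lceil2^{js}j^{-6}\rceil,\qquad \varepsilon_j=4^{-j}j^{-14}.
\]
Let $\mathcal G_j$ be the family of the functions
\[
 g(p)=\min_{x\in[-j,j]^n}\ \max_{1\le l\le M_j}\ip{c_l}{\zeta(p,x)},\qquad p\in Q,
\]
where $n\le j$ and all entries of the vectors $c_l$ lie in $2^{-j^2}\mathbb Z\cap[-2^{j^2},2^{j^2}]$. There are at most $M_j(2s+2j+1)$ entries, with at most $2^{2j^2+2}$ possible values each. Hence
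\begin{equation}\label{eq:count}
 \log\#\mathcal G_j\le K2^{js}j^{-3}.
\end{equation}

\begin{lemma}\label{lem:hard}
There is a strongly convex function $f_\sharp\in C^2(Q)$ such that, for all large $j$ and all $g\in\mathcal G_j$,
\[
 \big|\{p\in Q\ :\ |f_\sharp(p)-g(p)|\le\varepsilon_j\}\big|\le j^{-2}.
\]
\end{lemma}

\begin{proof}
Let $\psi(p)=\prod_i p_i^3(1-p_i)^3$ on $Q$ and $\psi=0$ elsewhere. Then $\psi\in C^2(\R^s)$ and $\int_Q\psi^{-1/4}<\infty$. Let $\mathcal I_j$ be the set of the $2^{js}$ dyadic cubes $I=p_I+2^{-j}Q$ contained in $Q$. With independent random variables $\xi_I$, uniform on $[0,1]$, set
\[
 f_\sharp(p)=\|p\|^2+\kappa\sum_{j\ge1}j^{-2}4^{-j}\sum_{I\in\mathcal I_j}\xi_I\,\psi(2^j(p-p_I)).
\]
The series converges in $C^2$. For a small constant $\kappa>0$, the Hessian of $f_\sharp$ dominates the identity for all values of the $\xi_I$.

Fix $j$ and $g\in\mathcal G_j$, and condition on the variables of all levels other than $j$. For $I\in\mathcal I_j$ let $X_I\in[0,1]$ be the proportion of $I$ on which $|f_\sharp-g|\le\varepsilon_j$. The $X_I$ are conditionally independent. At $p\in I$ the value $f_\sharp(p)$ is affine in $\xi_I$, with slope $\kappa j^{-2}4^{-j}\psi(2^j(p-p_I))$. Therefore
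\[
 \mathbb E X_I\le\int_Q\min\Big\{1,\frac{2j^{-12}}{\kappa\psi}\Big\}
 \le\int_Q\Big(\frac{2j^{-12}}{\kappa\psi}\Big)^{1/4}\le Kj^{-3}.
\]
Since $e^X\le1+2X$ on $[0,1]$, Markov's inequality yields
\[
 {\rm Prob}\Big\{\sum_{I\in\mathcal I_j}X_I>2^{js}j^{-2}\Big\}
 \le\exp\big(-2^{js}(j^{-2}-2Kj^{-3})\big).
\]
By \eqref{eq:count}, these probabilities have a finite sum over all $j$ and all $g\in\mathcal G_j$. The Borel--Cantelli lemma shows that almost every realization has the required property.
\end{proof}

\begin{theorem}[Lower bound for all models]\label{thm:lower}
Let $3\le m\le s+1$ and consider any model of $f_\sharp$ of order $m$. For almost every $p\in Q$ there is $\lambda(p)$ such that
\[
 f_\sharp(p)-\val_\lambda(p)\ge c\,\lambda^{-\gamma}(\log\lambda)^{-14-28\gamma},\qquad\forall\lambda\ge\lambda(p).
\]
\end{theorem}

\begin{proof}
Put $\lambda_j=4^{j/\gamma}j^{-28}$ and let $j$ be large. Apply Proposition \ref{pro:dudley} to each member of $\mathcal D$, and let $\Gamma_\eta$ consist of the resulting points together with $0$. Then $\#\Gamma_\eta\le K\eta^{-d/2}$. By \eqref{eq:res}, and by the concavity and Lipschitz continuity of $h(z,\cdot)$,
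\[
 \exc{F(z)}{C}\le K_0\max_{y\in\Gamma_\eta}(-h(z,y))+K_1j\eta,\qquad z\in Q\times[-j,j]^n.
\]
Choose $\eta=\varepsilon_j/(4K_1j\lambda_j)$. Since $1+1/\gamma=s/d$, one finds
\[
 \#\Gamma_\eta\le K\big(4^{js/d}j^{-13}\big)^{d/2}=K2^{js}j^{-13d/2}\le M_j.
\]
Consider the function
\[
 \tilde g_j(p)=\min_{x\in[-j,j]^n}\ \max_{y\in\Gamma_\eta}\ \big[\varphi(p,x)-K_0\lambda_jh((p,x),y)\big].
\]
By the choice of $\eta$, one has $\tilde g_j\ge\val_{\lambda_j}-\varepsilon_j/4$ on $Q$. If $\Argmin(p)$ meets $[-j,j]^n$, then also $\tilde g_j(p)\le f_\sharp(p)$.

By \eqref{eq:h}, the expressions in square brackets are linear forms in $\zeta(p,x)$ whose coefficients are at most $K\lambda_j$ in absolute value. Round these coefficients to $2^{-j^2}\mathbb Z$ and repeat some forms if necessary. For large $j$ this produces $g_j\in\mathcal G_j$ with
\[
 |g_j-\tilde g_j|\le2^{-j^2}(1+s+nj)\le\varepsilon_j/4.
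\]
Consequently, for each fixed $p\in Q$ and all large $j$,
\begin{equation}\label{eq:sandwich}
 \val_{\lambda_j}(p)-\varepsilon_j/2\le g_j(p)\le f_\sharp(p)+\varepsilon_j/4.
\end{equation}
By Lemma \ref{lem:hard} and the Borel--Cantelli lemma, almost every $p$ satisfies $|f_\sharp(p)-g_j(p)|>\varepsilon_j$ for all large $j$. In view of \eqref{eq:sandwich}, this forces
\[
 f_\sharp(p)-\val_{\lambda_j}(p)>\varepsilon_j/2=\tfrac12\lambda_j^{-\gamma}j^{-14-28\gamma}.
\]
Given a large $\lambda$, choose $j$ with $\lambda_{j-1}<\lambda\le\lambda_j$. Then $\val_\lambda\le\val_{\lambda_j}$, $\lambda_j\le K\lambda$ and $j\le K\log\lambda$, and the assertion follows.
\end{proof}

\begin{corollary}\label{cor:threshold}
For $m\ge3$ the following assertions are equivalent:
\begin{itemize}
\item[(i)] $m\ge s+2$;
\item[(ii)] every convex Lipschitz function on $Q$ has a q.c.s.v.i.\ model of order $m$;
\item[(iii)] every such function has a model of order $m$ in which \eqref{eq:formula} holds, at some solution, for a set of parameters of positive measure in $Q$;
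\item[(iv)] every such function has a model of order $m$ whose penalty is exact on a subset of $Q$ of positive measure.
\end{itemize}
\end{corollary}

\begin{proof}
Proposition \ref{pro:qual} gives (i)$\Rightarrow$(ii). Remark \ref{rem:calm} and \cite[Theorem 3.6]{Uder24} give (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Theorem \ref{thm:lower} gives (iv)$\Rightarrow$(i).
\end{proof}

\begin{remark}
(i) Since $f_\sharp$ is strongly convex, both Theorem \ref{thm:upper} and Theorem \ref{thm:lower} apply to it. The exponent $\gamma$ is therefore optimal in each of them. For instance, with two parameters and three-dimensional cones, the best error is $\lambda^{-1+o(1)}$.

(ii) The models of $f_\sharp$ are calm at all interior parameters. Hence the hypothesis (iii) which accompanies calmness in \cite[Theorem 4.4]{Uder24} cannot be dropped, even if the problem may be replaced by any other model of order $s+1$.

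(iii) Separability is essential. Take $C=[0,+\infty)$, $\varphi(p,x)=x$, a number $T\ge\max_{[-L,L]^s}f^*$ and
\[
 F(p,x)=\{x-\ip pq+t\ |\ q\in[-L,L]^s,\ f^*(q)\le t\le T\}.
\]
This is the affine version of a compactly generated fan. The argument of Lemma \ref{lem:links}(i) shows that the problem is q.c.s.v.i., and its optimal value on $Q$ is $f$, with $\Y=\R$.
\end{remark}

\section{The largest eigenvalue}\label{Sect:4}

Counting says nothing about a prescribed function, so a different method is needed for an explicit example. Let $k\ge3$ and $s=k(k+1)/2$. Let $M(p)$ be the symmetric $k\times k$ matrix whose entries on and above the diagonal are the numbers $p_i-\frac12$. Denote by $e_k(p)$, $p\in Q$, its largest eigenvalue. This function is convex and Lipschitz, so it has models of every order $m\ge3$.

The first lemma turns an exact penalty into finitely many multipliers. Given a problem, let $D_1,\dots,D_N$ list the members of $\mathcal D$, each repeated $2(s+n)+2$ times.

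\begin{lemma}\label{lem:factor}
Let $\ell$ be an affine function such that, for some $\lambda\ge0$, one has $\ell(z)+\lambda\,\exc{F(z)}{C}\ge0$ for all $z$. Then there are $t_i\ge0$, $y_i\in D_i$ and a vector $\beta\ge0$ with
\begin{equation}\label{eq:factor}
 \ell(z)=\sum_{i=1}^Nt_i\,h(z,y_i)+\ip{\beta}{\zeta(z)},\qquad\forall z.
\end{equation}
\end{lemma}

\begin{proof}
The set $W=\conv a(\Gamma\cup\{0\})$ is compact. By \eqref{eq:res},
\[
 \max_{w\in W}\,[\ell(z)-\lambda K_0\ip{\zeta(z)}{w}]\ge0,\qquad\forall z.
\]
The bracket is affine in $w$. It is convex in $z$ for $w\in W$, because each $h(\cdot,y)$ is concave. By the minimax theorem, one $w\in W$ makes it nonnegative for all $z$. Write the bracket for this $w$ as $\ip\beta{\zeta(z)}$. Taking $z=0$, and then letting $z$ tend to infinity along each coordinate half-axis, gives $\beta\ge0$. Carath\'eodory's theorem, applied to $w$, yields \eqref{eq:factor}.
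\end{proof}

The second lemma bounds the number of essentially different multipliers.

\begin{lemma}\label{lem:cover}
Let $D$ be a compact convex set of dimension at most $k-1$, and let $o$ be a point of its relative interior. For $0<\varepsilon<1/2$, the set $D^\varepsilon=(1-\varepsilon)D+\varepsilon o$ can be partitioned into at most $K\varepsilon^{-(k-2)/2}$ Borel sets with the following property: $g(y)\le2g(y')$ whenever $y,y'$ lie in the same set and $g$ is concave and nonnegative on $D$.
\end{lemma}

\begin{proof}
One may assume that $o=0$ and $\rho\Uball\subseteq D\subset\R^l$, with $\rho>0$ and $1\le l\le k-1$. Take $\Phi$ from Proposition \ref{pro:barrier}, and let $\mu$ be the measure with density $(\det\nabla^2\Phi)^{1/2}$.

If $y\in D^\tau$, then $y+\tau\rho\Uball\subseteq D$, so $\|\nabla\Phi(y)\|\le\nu/(\rho\tau)$. Since $\nabla\Phi$ is injective, the Cauchy--Schwarz inequality and a change of variables give, for $0<\tau\le1/2$,
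\[
 \mu(D^\tau\setminus D^{2\tau})\le|D^\tau\setminus D^{2\tau}|^{1/2}\,|\nabla\Phi(D^\tau)|^{1/2}
 \le K\tau^{(1-l)/2}\le K\tau^{-(k-2)/2}.
\]
Summing over dyadic $\tau$, one obtains $\mu(D^{\varepsilon/2})\le K\varepsilon^{-(k-2)/2}$.

For $y\in D^\varepsilon$ put $E_y=\{y+t\ |\ \|t\|_y\le1/10\}$. The identity $y+t=\frac9{10}y+\frac1{10}(y+10t)$ shows that $E_y\subseteq D^{\varepsilon/2}$. Proposition \ref{pro:barrier}(i) shows that $\mu(E_y)\ge c$. Hence a maximal disjoint family $E_{y_1},\dots,E_{y_J}$ has $J\le K\varepsilon^{-(k-2)/2}$ members. Every $E_y$ meets some $E_{y_j}$, and comparing the norms through a common point gives
\[
 \|y-y_j\|_{y_j}\le\tfrac1{10}+\big(\tfrac{10}9\big)^2\tfrac1{10}<\tfrac13.
\]
Finally, if $\|t\|_{y_j}<1/3$, then $y_j\pm3t\in D$. So $g(y_j\pm t)\ge\frac23g(y_j)$, and
\[
 g(y_j+t)\le2g(y_j)-g(y_j-t)\le\tfrac43g(y_j).
\]
It suffices to assign each $y\in D^\varepsilon$ to the first $j$ with $\|y-y_j\|_{y_j}<1/3$.
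\end{proof}

From now on, $u$ and $v$ denote vectors of $\R^k$ of the forms
\[
 u=(u',u'',1),\qquad v=(v',1,v''),\qquad u',v'\in\R^{k-2},\quad u'',v''\in\R.
\]
Each is identified with a point of $\R^{k-1}$, and $\ip uv=\ip{u'}{v'}+u''+v''$. The third lemma says that a product set which stays away from orthogonal pairs has few nearly orthogonal ones.

\begin{lemma}\label{lem:radon}
Let $U,V\subset\R^{k-1}$ be bounded Borel sets with $\inf_{U\times V}|\ip uv|>0$. Then, with $K$ depending only on $k$,
\[
 \big|\{(u,v)\in U\times V\ :\ |\ip uv|\le\delta\}\big|\le K\delta^{k/2}(|U||V|)^{1/2},\qquad\forall\delta>0.
\]
\end{lemma}

\begin{proof}
Put $\sigma=(k-2)/2$, and let $\mu$ be the image of Lebesgue measure on $U\times V$ under $(u,v)\mapsto\ip uv$. Let $\alpha_t(u')$ and $\beta_t(v')$ be the Fourier transforms of the indicators of $U$ and $V$ in the last variable, at frequency $t$. Then
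\[
 \hat\mu(t)=\iint e^{-it\ip{u'}{v'}}\alpha_t(u')\beta_t(v')\,du'\,dv'.
\]
Plancherel's theorem in $\R^{k-2}$ gives $|\hat\mu(t)|\le K|t|^{-\sigma}\|\alpha_t\|_{L^2}\|\beta_t\|_{L^2}$. By the Cauchy--Schwarz inequality and Plancherel's theorem in $t$,
\[
 \int|t|^\sigma|\hat\mu(t)|\,dt\le K(|U||V|)^{1/2}.
\]
Let $l\ge0$ be the integer with $l<\sigma\le l+1$. As $\hat\mu$ is also bounded, $\mu$ has a density $\varrho$ of class $C^l$. This density vanishes near $0$, so $\int t^j\hat\mu(t)\,dt=0$ for $0\le j\le l$. One may therefore subtract from $e^{it\tau}$ its Taylor polynomial of degree $l$ in the inversion formula for $\varrho(\tau)$. The remainder is at most $K\min\{|t\tau|^l,|t\tau|^{l+1}\}\le K|t\tau|^\sigma$ in modulus. Thus
\[
 \varrho(\tau)\le K|\tau|^\sigma(|U||V|)^{1/2},
\]
and it remains to integrate over $[-\delta,\delta]$.
\end{proof}

\begin{theorem}[Threshold for the largest eigenvalue]\label{thm:eig}
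Let $k\ge3$.
\begin{itemize}
\item[(i)] The function $e_k$ has a q.c.s.v.i.\ model with one decision variable, in which $C$ is a circular cone in $\R^{k+1}$.
\item[(ii)] In every model of $e_k$ of order $k$, the set of $p\in Q$ at which the penalty is exact has measure zero. In particular, the model is not q.c.s.v.i.\ and \eqref{eq:formula} fails at almost every $p\in Q$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a symmetric matrix $E$ and unit vectors $\theta,\vartheta\in\R^k$ one has
\[
 \ip{E\theta}{\theta}\le\ip{E\vartheta}{\vartheta}+2\ip{E\vartheta}{\theta-\vartheta}+2\|E\|(1-\ip\theta\vartheta),
\]
with equality for $\theta=\vartheta$. The right-hand side has the form $\ip{(1,\theta)}{w(\vartheta)}$. Hence the convex hull $A(E)$ of the points $w(\vartheta)$ is compact and satisfies $h_{A(E)}(1,\theta)=\ip{E\theta}\theta$ for all unit $\theta$.

Write $M(p)=E_0+\sum p_iE_i$. Take $A_i=A(-E_i)$ for $0\le i\le s$, $A_{s+1}=\{(1,0)\}$, $C=\{(\alpha,\xi)\ |\ \alpha\ge\|\xi\|\}$ and $\varphi(p,x)=x$. For $p\in Q$ the constraint says that $x\ge\ip{M(p)\theta}\theta$ for all unit $\theta$. This is a model of $e_k$, and Lemma \ref{lem:links}(i) applies.

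\smallskip
(ii) \emph{Step 1: multipliers.} Define the affine functions
\[
 \ell_v(z)=\|v\|^2\varphi(z)-\ip{M(p)v}{v}.
\]
Suppose that $\val_\lambda(\bar p)=e_k(\bar p)$, where $\bar p\in\inte Q$ and the largest eigenvalue of $M(\bar p)$ is simple, with eigenvector $v$. The convex function $\val_\lambda$ never equals $+\infty$ and is finite at $\bar p$, so it is finite everywhere. It touches $e_k$ from below at $\bar p$. Hence any of its subgradients at $\bar p$ equals the gradient of $e_k$, and
\[
 \val_\lambda(p)\ge\ip{M(p)v}{v}/\|v\|^2,\qquad\forall p\in\R^s.
\]
By Lemma \ref{lem:factor}, $\ell_v$ admits a representation \eqref{eq:factor}.

Let $V$ be the set of all $v$ for which $\ell_v$ admits such a representation. The admissible tuples $(v,t,y,\beta)$ form a closed set. So $V$ is Borel, and $t,y,\beta$ can be chosen as Borel functions of $v\in V$.

Almost every symmetric matrix has simple eigenvalues, and Lebesgue measure on symmetric matrices is invariant under orthogonal conjugation. Thus the matrices whose leading eigendirection lies in a given null set of directions form a null set. It is therefore enough to prove that $|V|=0$.

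Assume the contrary. Replace $V$ by a subset of positive measure contained in some cube $[-R,R]^{k-1}$. Shrinking it further, assume that each $t_i$ and each coordinate of $\beta$ either vanishes on $V$ or takes its values in an interval $[t_*,2t_*]$ with $t_*>0$.

\emph{Step 2: a decomposition of $\ip uv^2$.} Let
\[
 U_0=[0,1]^{k-2}\times[-kR-1,kR+1].
\]
For a small $\kappa>0$ and every $u\in U_0$, there is $p_u\in Q$ with $M(p_u)=-\kappa uu^\top$. Then $e_k(p_u)=0$. Choose, in a Borel way, feasible points $z_u=(p_u,x_u)$ with $\varphi(z_u)=0$. One has $\ell_v(z_u)=\kappa\ip uv^2$. Evaluating \eqref{eq:factor} at $z_u$, and omitting the terms whose coefficient vanishes on $V$, gives
\begin{equation}\label{eq:sum}
 \ip uv^2=\sum_{i=1}^{N'}G_i(u,v),\qquad(u,v)\in U_0\times V.
\end{equation}
Each term is Borel and has the form
\begin{equation}\label{eq:term}
 G(u,v)=t(v)\,g_u(y(v)),\qquad t_*\le t(v)\le2t_*,\quad y(v)\in D.
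\end{equation}
Here $D$ is a compact convex set of dimension at most $k-1$. The function $g_u$ is concave, nonnegative and $K(1+\|z_u\|)$-Lipschitz on $D$. Nonnegativity comes from the feasibility of $z_u$. For the terms arising from $\ip\beta{\zeta(z_u)}$, the set $D$ is a point.

For $0<\delta<1$ put $S_\delta=\{(u,v)\ :\ \delta/2\le|\ip uv|\le\delta\}$. Integrating in $u''$ shows that $|S_\delta\cap(U_0\times V)|=\delta|V|$. For each $u$, the $v\in V$ with $(u,v)\in S_\delta$ have measure at most $(2R)^{k-2}\delta$. So, if $U=\{u\in U_0\ |\ \|z_u\|\le R'\}$ with $R'$ large enough, then
\begin{equation}\label{eq:many}
 |S_\delta\cap(U\times V)|\ge\delta|V|/2,\qquad\forall\delta\in(0,1).
\end{equation}
Put $\tau=\delta^2/(4N')$. At each point of this set, some term of \eqref{eq:sum} is at least $\tau$. To contradict \eqref{eq:many}, it suffices to show for each term $G$ that the set
\[
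 T_\delta=\{(u,v)\in U\times V\ :\ |\ip uv|\le\delta,\ G(u,v)\ge\tau\}
\]
has measure $o(\delta)$ as $\delta\to0$.

\emph{Step 3: the estimate for one term.} Apply Lemma \ref{lem:cover} to the set $D$ in \eqref{eq:term}. Partition $V$ into nonempty Borel sets $V_1,\dots,V_J$, according to the piece that contains $(1-\varepsilon)y(v)+\varepsilon o$. The functions $g_u$, $u\in U$, are uniformly Lipschitz. Hence
\begin{equation}\label{eq:harnack}
 G(u,v)\le4G(u,\tilde v)+K_2\varepsilon,\qquad u\in U,\quad v,\tilde v\in V_j.
\end{equation}
Take $\varepsilon=\tau/(16K_2)$, so that $J\le K\delta^{-(k-2)}$. Fix points $v_j\in V_j$ and set
\[
 U_j=\{u\in U\ |\ \tau/8\le G(u,v_j)\le5\delta^2\}.
\]
By \eqref{eq:sum}, $G\le\ip uv^2$, so $\tau\le G\le\delta^2$ on $T_\delta$. It follows from \eqref{eq:harnack} that the disjoint sets $U_j\times V_j$ cover $T_\delta$. A second application of \eqref{eq:harnack} gives
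\[
 \tau/64\le G\le21\delta^2\qquad\text{on }U_j\times V_j.
\]
In particular $\ip uv^2\ge\tau/64$ there, so Lemma \ref{lem:radon} applies to each $U_j\times V_j$. By the Cauchy--Schwarz inequality,
\begin{align*}
 |T_\delta|&\le K\delta^{k/2}\sum_{j=1}^J(|U_j||V_j|)^{1/2}
 \le K\delta^{k/2}J^{1/2}\Big(\sum_{j=1}^J|U_j||V_j|\Big)^{1/2}\\
 &\le K\delta\,\big|\{(u,v)\in U\times V\ :\ 0<G(u,v)\le21\delta^2\}\big|^{1/2}.
\end{align*}
The function $G$ does not depend on $\delta$, so the last sets decrease to the empty set as $\delta\to0$. Therefore $|T_\delta|=o(\delta)$, which is the desired contradiction. The final assertions of (ii) follow from Lemma \ref{lem:links} and Remark \ref{rem:calm}.
\end{proof}

Some questions are left open. The logarithmic factors in Theorems \ref{thm:upper} and \ref{thm:lower} do not match. The exponent $\gamma$ has been shown to be attainable only for strongly convex functions, and the worst case among all convex Lipschitz functions might be slower. For the largest eigenvalue, Theorem \ref{thm:eig} locates the threshold but does not give the best convergence rate of the penalty method below it.

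\end{document}
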